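# Finite VC Dimension Forces Radial Basis Function Kernels to Be Smooth Outside Small Sets

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study which kernels give radial basis function (RBF) classifiers the distribution-free properties of window kernels, a question raised by Krzyżak, Linder, and Lugosi. Our main result is an inverse theorem for arbitrary locally bounded Borel kernels. If the $k$-node nets have finite VC dimension for every $k$, then on each cube the kernel coincides with a $C^\infty$ function outside a set of arbitrarily small measure, and the VC dimensions bound the derivatives of this function. A radial profile that obeys the shatter coefficient bound of the window in all dimensions, including nets with a common receptive field matrix, must be Gevrey in the same sense. Conversely, almost every analytic perturbation, of a specified form, of a compactly supported Gevrey profile obeys that bound. Similar two-sided results hold for finite, polynomial, and nearly linear VC dimension. For continuous integrable kernels with nonzero integral that vanish at infinity, we also show that some growth rate of the net makes all empirical error minimizers universally consistent exactly when every $k$-node class has finite VC dimension.**

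## I. Introduction

The finite-sample behavior of RBF classifiers depends strongly on the kernel. Krzyżak, Linder, and Lugosi [12] obtained distribution-free bounds for window kernels, that is, indicators of sets whose affine images form a VC class. They also exhibited a continuous unimodal kernel for which two nodes give infinite VC dimension, and they asked for a characterization of the kernels that behave like windows.

Several sufficient conditions are known. The VC dimension is finite for kernels definable in an o-minimal structure (Macintyre and Sontag [14], Kratsios *et al.* [11]). By Le Gal [13], these include Baire-generic $C^\infty$ functions on a compact interval. For $k$ nodes and $W$ parameters, the VC dimension is $O(W\log W)$ for piecewise polynomial kernels (Goldberg and Jerrum [7], Bartlett *et al.* [2]) and $O(W^2k^2)$ for the Gaussian (Karpinski and Macintyre [10]). In this paper we go in the opposite direction: we assume a bound on the capacity of the nets and deduce what the kernel must look like.

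For a kernel $K:\mathbb R^d\to\mathbb R$, consider the nets

$$f_\theta(x)=\sum_{i=1}^k w_iK(A_i[x-c_i])+w_0 \tag{1}$$

with arbitrary weights and centers and nonsingular matrices $A_i$. Let $S_k(n)$ and $V_k$ be the shatter coefficient and the VC dimension of the sets $\{f_\theta>0\}$. For window kernels it is shown in [12] that

$$S_k(n)\le (Cn)^{Ck}\qquad\text{for all }n,k. \tag{2}$$

A *profile* $\varphi:[0,\infty)\to\mathbb R$ defines radial nets in every dimension:

$$f_\theta(x)=\sum_{i=1}^k w_i\,\varphi([x-c_i]^tA_i[x-c_i])+w_0, \tag{3}$$

where the $A_i$ are symmetric and positive definite. An *architecture* specifies $d$, $k$, and whether the matrices are separate or equal to one common trainable matrix. It has $1+k(d+1)+\kappa d(d+1)/2$ parameters, with $\kappa=k$ or $\kappa=1$, respectively. For $W\ge4$, let $S(n,W)$ and $V(W)$ be the largest shatter coefficient and VC dimension among architectures with at most $W$ parameters.

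Throughout, $\log$ is the binary logarithm, $|E|$ is Lebesgue measure, and $C$ is a constant that may change from line to line. We write $\|F\|_j=\max_{|\alpha|\le j}\sup|\partial^\alpha F|$. Since windows are discontinuous, any necessary smoothness condition has to allow exceptional sets.

*Definition 1:* A function $g$ on $\mathbb R^d$ or $(0,\infty)$ is *essentially* in a class of functions if, for every closed cube $Q$ in its domain and every $\epsilon>0$, some $F$ in the class satisfies $|\{x\in Q:F(x)\ne g(x)\}|<\epsilon$. Here $F$ is defined on the whole space, and constants in the description of the class may depend on $F$.

For radial nets we establish the following correspondence. The smoothness conditions are required for some $C$ and all large $j$.

| | Capacity property | Smoothness class |
|---|---|---|
| (a) | $V(W)<\infty$ for all $W$ | $C^\infty$ |
| (b) | $V(W)\le W^C$ | $\log\Vert F\Vert_j\le j^C$ |
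| (c) | $V(W)\le W\log^CW$ | $\log\Vert F\Vert_j\le j\log^Cj$ |
| (d) | $S(n,W)\le(nW)^{CW}$ | $\Vert F\Vert_j\le j^{Cj}$ (Gevrey) |

The spherical window has property (d). In each row, *every* locally bounded Borel profile with the capacity property is essentially in the smoothness class. Conversely, *almost every* perturbation of the form (7) below, of a function in the smoothness class, has the capacity property.

The closest earlier results come from model theory and additive combinatorics. Hieronymi and Walsberg [8] show that a continuous function $g$ is $C^r$ on a dense open set under a tameness hypothesis, which holds when all first-order definable families in $(\mathbb R,<,+,g)$ have finite VC dimension. Our hypothesis concerns only the signs of linear combinations and needs no continuity, and our conclusion is quantitative. Simon [15] proves that a closed set whose translates form a VC class has a null boundary, and Sisask [16] derives almost periodicity from bounded VC dimension. Our Lemma 1 is in their spirit, with dilations supplying a power rate.

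Section II proves the inverse theorem for general kernels in a fixed dimension. Section III proves necessity in the table, and Section IV proves the converse. Section V relates VC dimension to universal consistency. Appendix A collects the known results that we use, and Appendix B contains an interpolation argument.

## II. General Kernels

*Theorem 1:* Let $K:\mathbb R^d\to\mathbb R$ be Borel and locally bounded.

1) If $V_k<\infty$ for some $k\ge3$, then $K$ is essentially $C^{k-2}$.
2) If $V_k<\infty$ for all $k$, then $K$ is essentially in the class of $C^\infty$ functions satisfying
$$\log\|F\|_j\le Cj\,(V_{12j+1}+2)\log\big(j(V_{12j+1}+2)\big),\qquad j\ge1.$$
3) If (2) holds, then $K$ is essentially in the class $\log\|F\|_j=O(j^2\log j)$.

The idea is as follows. An $r$th difference of $K$ is a net with $r+1$ nodes, so its level sets are nearly invariant under small shifts. The difference quotient with step $2h$ is an average of shifted difference quotients with step $h$. Hence the level sets hardly change when the step is doubled, and the changes are summable over all scales. This averaging identity is classical in the theory of higher-order convexity; see Boas and Widder [4].

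*Definition 2:* Let $a,v\ge1$. A Borel set $E\subset\mathbb R$ is $(a,v)$-*simple* if the sets $\{y:c+\lambda y\in E\}$, $c\in\mathbb R$, $\lambda>0$, have shatter coefficients at most $(an)^v$.

*Lemma 1:* If $E$ is $(a,v)$-simple and lies in an interval of length $\ell$, then for all $h>0$

$$|E\,\triangle\,(E-h)|\le31\,av\,\ell\,(h/\ell)^{1/(6v)}.$$

*Proof:* By scaling, assume $E\subset[0,1]$ and $\ell=1$. Put $\eta=8avh^{1/(6v)}$. The left-hand side is at most 2, so we may assume $\eta\le1$, and hence $h<1$.

We first use Dudley's packing argument [6]. Suppose that $N\ge2$ of the functions $y\mapsto I_E(c+\lambda y)$ are pairwise more than $\eta/2$ apart in $L_1[0,1]$. With positive probability, $\lceil4\ln N/\eta\rceil$ uniform random points distinguish all of them. Thus $N\le(8a\ln N/\eta)^v$. Since $\ln N\le vN^{1/(2v)}$, we get $N\le(8av/\eta)^{2v}=h^{-1/3}$.

Let $z=I_E(\cdot+h)-I_E$, and put $z_{c,\lambda}(y)=z(c+\lambda y)$ for $y\in[0,1]$. Taking differences in a maximal packing, we find at most $h^{-2/3}$ functions $u_i:[0,1]\to[-1,1]$ such that each $z_{c,\lambda}$ is within $\eta$ of one of them in $L_1$. Therefore

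$$\|z_{c,\lambda}\|_2^2\le\eta+\max_i|\langle z_{c,\lambda},u_i\rangle|. \tag{4}$$

Extend the $u_i$ by zero. We have $|\hat z(\xi)|^2\le4\pi|\xi|h\,|\hat I_E(\xi)|^2$ and $\int_0^1|\hat u_i(-\lambda\xi)|^2d\lambda\le1/|\xi|$. Plancherel's theorem in the variable $c$ gives

$$\int_0^1\!\!\int_{\mathbb R}|\langle z_{c,\lambda},u_i\rangle|^2\,dc\,d\lambda=\int_{\mathbb R}|\hat z(\xi)|^2\int_0^1|\hat u_i(-\lambda\xi)|^2\,d\lambda\,d\xi\le4\pi h.$$

Now integrate (4) over $(c,\lambda)\in[-2,1]\times(0,1]$. Since $z$ vanishes outside $[-1,1]$, the left-hand side becomes $|E\triangle(E-h)|$. By the Cauchy–Schwarz inequality, the right-hand side is at most

$$3\eta+(12\pi h^{1/3})^{1/2}\le31avh^{1/(6v)}.\qquad\square$$

Let $g:\mathbb R^d\to\mathbb R$ be Borel and locally bounded. Let $Q$ be a closed cube in the interior of a closed cube $Q'$, both parallel to the axes. Multiplying $g$ by a constant, we assume $|g|\le1$ within distance one of $Q'$. Write $\Delta_ug=g(\cdot+u)-g$, and consider the following condition, with numbers $a_r,v_r\ge1$.

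$(H_r)$ For every coordinate vector $e$, every $h>0$ and $\tau\in\mathbb R$, either sign, and every closed segment $J\subset Q'$ parallel to $e$ of length at most $1/a_r$, the set $\{x\in J:\pm\Delta_{he}^rg(x)>\tau\}$ is $(a_r,v_r)$-simple as a subset of the line through $J$.

*Lemma 2:* Assume $(H_r)$ with $a=a_r$ and $v=v_r$. For integers $l>l'\ge\log r$ and each coordinate vector $e$,

$$\big|\{x\in Q':|\Delta^r_{2^{-l}e}\,g(x)|>2^{r(1+l'-l)}\}\big|\le Cra^2v^2\,2^{-l'/(6v)},$$

where $C$ depends only on $Q'$.

*Proof:* Fix a sign, and put

$$g_h=\pm h^{-r}\Delta^r_{he}g,\qquad E_h=\{x\in Q':g_h(x)>2^{r(1+l')}\}.$$

For $h=2^{-l'}$ we have $rh\le1$, so $E_h$ is empty. For every $h$,

$$g_{2h}(x)=2^{-r}\sum_{i=0}^r\binom ri g_h(x+ihe). \tag{5}$$

This is a convex combination. Hence if $x\in E_h\triangle E_{2h}$ and $x+rhe\in Q'$, then for some $i<r$ exactly one of $x+ihe$ and $x+(i+1)he$ belongs to $E_h$. It follows that

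$$|E_h\triangle E_{2h}|\le Crh+r\,|E_h\triangle(E_h-he)|.$$

Cut each chord of $Q'$ in direction $e$ into equal segments of length between $1/(Ca)$ and $1/a$. Lemma 1 and Fubini's theorem give $|E_h\triangle E_{2h}|\le Cra^2v\,h^{1/(6v)}$ for $h\le1$. Sum over $h=2^{-i}$, $l'<i\le l$, and over the two signs. The geometric series contributes a further factor $O(v)$. $\square$

The next lemma turns this estimate into smoothness. It is proved in Appendix B by patching together local interpolating polynomials.

*Lemma 3:* Let $\epsilon>0$.

1) If $(H_r)$ holds for some $r\ge2$, then $g$ agrees on $Q$, outside a set of measure less than $\epsilon$, with a $C^{r-1}$ function.
2) Suppose that $(H_r)$ holds for all $r\ge2$, and let $T$ be nondecreasing with $T(r)\ge v_r\log(2ra_rv_r)$. Then the same conclusion holds with a $C^\infty$ function $F$ satisfying $\log\|F\|_j\le CjT(12j)$ for all $j\ge1$, where $C$ does not depend on $j$.

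*Proof of Theorem 1:* For $z\in\mathbb R^d$, $c\in\mathbb R$, and $\lambda>0$, the function

$$y\mapsto\pm\Delta^r_{he}K(z+(c+\lambda y)e)-\tau$$

is the restriction to the line $\mathbb Re$ of a net (1) with $r+1$ nodes and $A_i=\lambda I$. Restricting the argument to $J$ intersects its positivity set with an interval, and intervals have at most $2n^2$ traces on $n$ points. So the shatter coefficients in $(H_r)$ are at most $2n^2S_{r+1}(n)$.

By Lemma 5, $(H_r)$ holds with $a_r=2$ and $v_r=V_{r+1}+2$. Under (2), it holds with $a_r=C$ and $v_r=Cr$. All three statements now follow from Lemma 3. $\square$

*Examples:*

1) For $d=1$, (1) is a one-hidden-layer perceptron. Thus any locally bounded Borel activation function whose one-hidden-layer nets have finite VC dimension at every width is essentially $C^\infty$.
2) Let $d=1$. Suppose that on some interval $K$ is $C^r$, $r\ge0$, and $K^{(r)}$ fails to have a finite approximate derivative at almost every point, as a Brownian path does. Then $V_{r+3}=\infty$. Otherwise $K$ would equal some $F\in C^{r+1}$ on a subset of positive measure, and $K^{(r)}=F^{(r)}$ would hold at the density points of that subset.

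## III. Radial Kernels

In Theorem 1, each $r$th difference costs $r+1$ nodes. With a common matrix, the same $r+1$ nodes can compute $r^2$ independently shifted and dilated copies of it. This saving leads to the Gevrey class.

*Theorem 2:* If a locally bounded Borel profile $\varphi$ has one of the capacity properties (a)–(d), then on $(0,\infty)$ it is essentially in the corresponding smoothness class.

*Proof:* Extend $\varphi$ by zero to $\mathbb R$, and let $Q'=[t_1,t_2]$ with $t_1>0$. Fix $r$, $h$, $\tau$, a sign, and $J=[t,t+\ell]\subset Q'$ with $\ell\le t_1/(2r)$. Put $E=\{x\in J:\pm\Delta_h^r\varphi(x)>\tau\}$, and let $\mathcal D$ be the class of sets

$$\{y\in[0,1]:t+\alpha+\lambda y\in E\},\qquad\alpha,\lambda\ge0,\quad\alpha+\lambda\le\ell.$$

*Embedding $r^2$ Copies of $\mathcal D$:* Let $d=3r+2$, and take an orthonormal basis $e_i,f_i,f_i'$ $(1\le i\le r)$, $u$, $u'$. Define

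$$x_{ij}(y)=e_i+f_j+yf_j'+\sqrt{1-y^2}\,u,$$

so that $\|x_{ij}(y)\|^2=3$. Choose any $r^2$ allowed pairs $(\alpha_{ij},\lambda_{ij})$. Let $B$ be the symmetric matrix with entry $\alpha_{ij}/2$ at $(e_i,f_j)$, entry $\lambda_{ij}/2$ at $(e_i,f_j')$, and zeros outside these positions and their transposes. Its row sums are at most $r\ell/2\le t/4$, so $A=(t/3)I+B$ is positive definite. With centers $c_b=(3bh/t)^{1/2}u'$, $b=0,\dots,r$, we have

$$[x_{ij}(y)-c_b]^tA[x_{ij}(y)-c_b]=t+\alpha_{ij}+\lambda_{ij}y+bh.$$

Thus one net with common matrix $A$ takes the value $\pm\Delta_h^r\varphi(t+\alpha_{ij}+\lambda_{ij}y)-\tau$ at $x_{ij}(y)$, for all $i,j,y$. The architecture has at most $28r^2$ parameters. Hence the shatter coefficient and VC dimension of $\mathcal D$ satisfy

$$S_{\mathcal D}(n)^{r^2}\le S(r^2n,28r^2),\qquad r^2V_{\mathcal D}\le V(28r^2). \tag{6}$$

*Verifying $(H_r)$:* Given $y_1<\dots<y_n$, the points with $c+\lambda y_i\in J$ form one of at most $2n^2$ consecutive blocks. Rescale a nonempty block affinely so that its extreme points are 0 and 1, or send it to 0 if it is a single point. On the rescaled block, the condition $c+\lambda y_i\in E$ is the trace of a member of $\mathcal D$. The shatter coefficients in $(H_r)$ are therefore at most $2n^2S_{\mathcal D}(n)$.

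By (6), $(H_r)$ holds with $a_r=Cr$ and $v_r=V(28r^2)/r^2+2$. In Lemma 3 we can then take $T$ finite in case (a), polynomial in case (b), and polylogarithmic in case (c). In case (d), (6) gives $S_{\mathcal D}(n)\le(28r^4n)^C$. So we can take $a_r=Cr^4$, $v_r=C$, and $T(r)=C\log(2r)$, which yields $\log\|F\|_j=O(j\log j)$. $\square$

## IV. Randomly Perturbed Kernels

Let $\psi\in C^\infty[0,1]$, let $0<\delta\le1$, and let $\mu\ge0$ be an integer. Let $s(t)$ be either $1-t$ or $1/(1+t)$. With $\xi_0,\xi_1,\dots$ independent and uniform on $[-1,1]$, define

$$\Psi(s)=\psi(s)+\delta\sum_{i\ge0}\xi_i\frac{s^i}{i!},\qquad \varphi(t)=\begin{cases}s(t)^\mu\,\Psi(s(t))&\text{if }s(t)>0\\0&\text{otherwise.}\end{cases} \tag{7}$$

The first choice of $s$ gives compact support, and the second gives a tail of order $O(t^{-\mu})$. The profile is drawn only once. The bounds below then hold for all architectures and all point sets, with no bound on the parameters.

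*Theorem 3:* Let $T$ be nondecreasing, with $T(r)\ge\log(2r)$ and $\|\psi\|_r\le2^{rT(r)}$ for $r\ge1$. Almost surely there is an integer $C$ such that the profile (7) satisfies

$$V(W)\le CW\,T(W^C)\qquad\text{for all }W\ge4.$$

If $\psi$ is Gevrey, then (d) holds almost surely. Thus, in each row of the table, if $\psi$ is in the smoothness class, then $\varphi$ almost surely has the capacity property.

A uniform polynomial approximation of the profile need not preserve the sign of a net. We show instead that it preserves the realizability of sign matrices, when the points and parameters are allowed to move. The use of Newton interpolation in such almost-everywhere arguments goes back to Kaloshin and Hunt [9], and the counting of sign matrices to Alon, Frankl, and Rödl [1].

For an integer $N$, put

$$q=N^3,\qquad r=N^5,\qquad m=2^{\lceil4T(r)\rceil}.$$

Partition $[0,\infty)$ into the intervals on which $s(t)\in(i/m,(i+1)/m]$, $0\le i<m$, together with the interval on which $s(t)\le0$, if there is one. The *type* of $\theta$ on points $x_1,\dots,x_n$ records which interval contains each number $u_{ji}=[x_j-c_i]^tA_i[x_j-c_i]$.

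*Lemma 4:* Almost surely there is an $N_1$ such that for all $N\ge N_1$, all architectures with $W\le N$ parameters, and any $N$ points, the parameters of any one type produce at most $N^{22W}$ labelings.

*Proof:* Fix a large $N$, an architecture, and one of the at most $(2m)^{N^2}$ possible types on $N$ points. Write $\Psi=\Psi_1+p$, where $p$ consists of the random terms of degree less than $q$. We condition on $\Psi_1$ and identify $p$ with its coefficient vector in $\mathbb R^q$.

*Interpolating the Remainder:* Let $Z$ be the union of the closed intervals $[i/m,(i+1)/m]$ that occur in the type. Its components have length at most $N^2/m$ and are at least $1/m$ apart. On each component, let $P$ be the Taylor polynomial of $\Psi_1$ of degree $r-1$ at the left endpoint, and put $R=\Psi_1-P$. Since $N^2\le2^{T(r)}\le m^{1/4}$, for $j<q$ we have on $Z$

$$|R^{(j)}|\le4\cdot2^{rT(r)}(N^2/m)^{r-q}\le4m^{q-r/2}.$$

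Every divided difference of $R$ at points $z_0<\dots<z_j$ of $Z$, $j<q$, is at most $(2m)^j\,4m^{q-r/2}$ in absolute value. If the points lie in one component, this follows from the mean value theorem. Otherwise $z_j-z_0\ge1/m$, and it follows by induction from the recursion for divided differences.

By Newton's formula, $R$ therefore agrees at any $q$ or fewer points of $Z$ with a polynomial of degree less than $q$ whose coefficients are bounded by

$$(4m)^q\,4m^{q-r/2}\le m^{-r/3}=:\rho. \tag{8}$$

*Counting Sign Matrices:* For $\sigma\in\{-1,1\}^{N\times N}$, let $U_\sigma\subset\mathbb R^q$ be the set of polynomials $p'$ for which there exist points $x_1,\dots,x_N$ and parameters $\theta_1,\dots,\theta_N$ with the following two properties. Each $\theta_b$ has the given type on these points. When $\Psi$ is replaced by $P+p'$, the net $\theta_b$ gives $x_j$ the label $\sigma_{jb}$. In this definition we allow all symmetric matrices $A_i$.

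The type fixes the piece of $P$ used in each evaluation and forces $u_{ji}\ge0$. After clearing positive denominators, the two properties become sign conditions on at most $3N^3$ polynomials, which do not depend on $\sigma$. Their degree is at most $3k(\mu+r)+2\le N^7$. Their variables are $p'$ and at most $2NW$ others. By Lemma 7, for every $p'$,

$$\#\{\sigma:p'\in U_\sigma\}\le(30N^{10})^{2NW}\le N^{22NW}. \tag{9}$$

*Avoiding the Boundaries:* Put $U^i=U_\sigma+[-\rho,\rho]^i\times\{0\}^{q-i}$ for $0\le i\le q$. The intersection of $U^{i-1}$ with a line in the $i$th coordinate direction is the projection of a set defined by at most $5N^3$ polynomials in at most $2N^3$ variables. By Lemma 7, it is a union of at most $(50N^{10})^{2N^3}\le2^{N^4}$ intervals. Hence $U^i\setminus U^{i-1}$ meets that line in a set of length at most $2\rho\,2^{N^4}$.

The coordinates of $p$ are independent and uniform on intervals of length at least $2\delta/q!$. Thus

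$$\boldsymbol P\{p\in U^q\setminus U_\sigma\}\le q\,q!\,2^{N^4}\rho/\delta.$$

Take a union bound over the $2^{N^2}$ matrices, the types, and the at most $2N^2$ architectures. For large $N$ the total is at most $\delta^{-1}2^{2N^4}m^{N^2-N^5/3}$, which is summable in $N$. By the Borel–Cantelli lemma, almost surely for all large $N$ and all these choices,

$$p\in U_\sigma+[-\rho,\rho]^q\quad\text{implies}\quad p\in U_\sigma. \tag{10}$$

Now suppose that parameters of one type produce $L$ labelings of some $N$ points. Then the true profile realizes $L^N$ matrices $\sigma$ with that type. Each realization evaluates $\Psi$ at no more than $q$ points of $Z$. By (8), $\Psi=P+p+\tilde p$ at those points for some $\tilde p\in[-\rho,\rho]^q$. So $p+\tilde p\in U_\sigma$, and (10) gives $p\in U_\sigma$. By (9), $L^N\le N^{22NW}$. $\square$

*Proof of Theorem 3:* Consider an architecture with $W$ parameters. On $n$ fixed points, the type is determined by the signs of at most $2nWm$ cubic polynomials in $\theta$. By Lemma 7, at most $(60nWm)^W$ types occur.

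If $\psi$ is Gevrey, take $T(r)=C\log(2r)$ and $N=\max(n,W,N_1)$. Then $m\le N^C$, and the $n$th shatter coefficient is at most

$$(60N^2m)^WN^{22W}\le(nW)^{CW}.$$

In general, choose $N=O(W\log W)$ with $N\ge\max(W,N_1)$ and $N^{22W}<2^N$. By Lemma 4, the parameters of one type cannot shatter $N$ points. If $n\ge N$ points are shattered by the whole class, Lemma 5 gives

$$2^n\le(60nWm)^W(3n/N)^N.$$

Hence $n\le W\log(60WNm)+2N\log(3n/N)$. This implies $n\le C(N+W\log m)\le CW\,T(N^5)$, and $N^5\le W^C$. $\square$

Theorems 2 and 3 determine exactly which linear regularity conditions each capacity property imposes, in the sense of Definition 1.

*Corollary 1:* In each row of the table, a locally bounded Borel profile is essentially in the smoothness class if and only if it is essentially a difference of two bounded Borel profiles with the capacity property.

*Proof:* The smoothness classes are vector spaces, so the "if" part follows from Theorem 2. Conversely, let $F$ be in the class and let $Q\subset(0,b)$. Apply Theorem 3 with $s(t)=1-t$ and $\mu=0$, to both $\psi(s)=F(b(1-s))$ and $\psi=0$, using the same $\xi_i$. The resulting profiles satisfy $\varphi_1(t/b)-\varphi_2(t/b)=F(t)$ on $Q$. Rescaling $t$ does not change the nets (3). $\square$

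*Examples:* Take $s(t)=1/(1+t)$.

1) The function $\psi(s)=s^{-\mu}\exp(1-1/s)$ is Gevrey on $[0,1]$, and its unperturbed profile is $\exp(-t)$. So almost every perturbation (7) of the Gaussian satisfies (d), however small $\delta$ is.
2) The words "almost surely" cannot be removed. The Gevrey function $\psi(s)=\exp(-1/s)\sin(1/s)$, with all $\xi_i=0$, gives the one-node sets $\{x:\sin(1+ax^2)>0\}$, $a>0$. These have infinite VC dimension.

## V. Consistency

One might hope that universal consistency of empirical error minimization asks less of the kernel than distribution-free bounds do. We show that this is not so when ties among minimizers may be broken arbitrarily.

Let $g_n$ minimize the number of errors on an i.i.d. sample of size $n$, among the classifiers given by (1) with $k_n$ nodes. Call a sequence $k_n\to\infty$ *admissible* if, for every distribution and every measurable choice of the minimizers, the error probability $L(g_n)$ converges almost surely to the Bayes risk $L^*$.

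*Theorem 4:* Let $K:\mathbb R^d\to\mathbb R$ be continuous and integrable, with $\int K\ne0$ and $K(x)\to0$ as $\|x\|\to\infty$.

1) An admissible sequence exists if and only if $V_k<\infty$ for all $k$.
2) The sequence $\lceil n^c\rceil$ is admissible for some $c>0$ if and only if $V_k$ is bounded by a polynomial in $k$.
3) Every $k_n\to\infty$ with $k_n\log n/n\to0$ is admissible if and only if $V_k=O(k\log k)$.

In particular, if $K$ is not essentially $C^\infty$, then no sequence is admissible.

*Proof:* If $V_{k_n}=o(n)$, then Lemmas 5 and 6 show that the estimation error tends to zero almost surely. The approximation error tends to zero by Lemma 8. This proves the three "if" statements.

For the converses, we show that $k_n$ is not admissible if

$$\text{for every }M,\quad V_{\lfloor k_n/M\rfloor-1}\ge2n\ \text{ for infinitely many }n. \tag{11}$$

*Constructing the Distribution:* Start with $\mathcal X_0=\{0\}$. Given a finite set $\mathcal X_{l-1}$ of $M$ points, choose $n_l>n_{l-1}$ and $k$ such that $M(k+1)\le k_{n_l}$ and the $k$-node nets shatter a set $Z_l$ of $2n_l$ points.

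A small change of $w_0$ makes the signs on $Z_l$ strict. We can then replace $w_0$ by an extra node $wK(\epsilon x+z_0)$, where $K(z_0)\ne0$ and $\epsilon$ is small. Thus every labeling of $Z_l$ is realized strictly by a net with $k+1$ nodes that vanishes at infinity.

Put $\mathcal X_l=\mathcal X_{l-1}+\rho_lZ_l$. For sufficiently small $\rho_l>0$, this set has $2Mn_l$ points, and sums of $M$ translated and rescaled copies of these nets realize all its labelings strictly. By continuity, these finitely many sums keep their signs on disjoint closed balls of some radius $\eta_l$ around the points of $\mathcal X_l$. Choose all later scales so small that $\sum_{i>l}\rho_i\max_{z\in Z_i}\|z\|\le\eta_l$.

Let $X=\sum_l\rho_l\zeta_l$, with the $\zeta_l$ independent and uniform on $Z_l$, and let $Y=1$. Then $L^*=0$, and the balls of level $l$ have equal probability. At sample size $n_l$, select the net that is positive on the balls containing a sample point and negative on the others. It has empirical error zero and error probability at least $1/2$. So $k_n$ is not admissible.

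*Verifying (11):* If some $V_k$ is infinite, (11) holds for every $k_n\to\infty$. If $V_k$ has no polynomial bound, then for every $c$ and $M$ there are infinitely many $k$ with $V_k\ge2\lceil(M(k+1))^{1/c}\rceil$. This gives (11) for $k_n=\lceil n^c\rceil$.

Finally, suppose that $V_k/(k\log k)$ is unbounded. Choose increasing integers $k(M)>M$ with $V_{k(M)}\ge2n(M)$, where $n(M)=\lceil M^2k(M)\log k(M)\rceil$. Set $k_n=M(k(M)+1)$ for $n(M)\le n<n(M+1)$. Then (11) holds, while $k_n\log n/n=O(1/M)\to0$. $\square$

## VI. Conclusions

We have shown that bounds on the VC dimension of RBF nets force quantitative smoothness of any locally bounded Borel kernel, outside sets of small measure. For radial profiles used in all dimensions, with a common matrix allowed, the shatter coefficient bound of the window corresponds to the Gevrey class. Necessity holds for every such profile, and sufficiency holds for almost every perturbation (7).

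This is not a test that decides each individual kernel. In particular, it does not determine the VC dimension of the unperturbed Gaussian. A gap also remains for the bound (2) in a fixed dimension with separate matrices. There, Theorem 3 shows that Gevrey smoothness suffices almost surely for radial kernels, while Theorem 1 gives only the necessary condition $\log\|F\|_j=O(j^2\log j)$.

## Appendix A
## Known Results Used in the Proofs

The $n$th shatter coefficient of a class of sets is its largest number of traces on $n$ points. Its VC dimension is the supremum of the $n$ for which this number is $2^n$.

*Lemma 5 (Sauer's lemma, see [5]):* A class of VC dimension at most $V$ has shatter coefficients at most $(n+1)^V$, and at most $(3n/V)^V$ when $n\ge V\ge1$.

*Lemma 6 [17]:* For a class with shatter coefficients $S(n)$, under the usual measurability conditions, the probability that some empirical frequency in an i.i.d. sample of size $n$ deviates from its mean by more than $\epsilon$ is at most $4S(2n)\exp(-n\epsilon^2/8)$.

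*Lemma 7 [3]:* For $b\ge1$ polynomials of degree at most $D\ge1$ in $\nu$ real variables, the realizations of all sign conditions have in total at most

$$\sum_{j=0}^\nu\binom bj4^jD(2D-1)^{\nu-1}\le(10bD)^\nu$$

connected components.

*Lemma 8 [12, Theorem 1 and (25)]:* If $K$ is bounded and integrable with $\int K\ne0$, then the nets (1) are dense in $L_1$ of every probability measure on $\mathbb R^d$. Consequently, for every distribution, the infimum of the error probabilities of $k$-node classifiers tends to $L^*$ as $k\to\infty$.

We also use Markov's inequality: a polynomial $P$ of degree $D$ on an interval of length $h$ satisfies $\sup|P'|\le(2D^2/h)\sup|P|$.

## Appendix B
## Proof of Lemma 3

*Choosing the Orders:* Let $l_0$ be a large integer. In case 1, put $r_l=r$ and $\gamma=1/(2r)$. In case 2, put $\gamma=1/2$, $C_0=24(d+4)$, and $r_{l_0}=2$, with $l_0\ge C_0T(2)$. For $l>l_0$, let $r_l$ be the largest integer such that $r_l\le2r_{l-1}$ and $C_0T(r_l)\le l$. Then $r_l$ is nondecreasing and $r_l\le2^{l/C_0}$.

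In both cases define $\beta_l=2^{r_l(1-(1-\gamma)l)}$ and

$$B_l=\{x\in Q':|\Delta^{r_l}_{2^{-l}e}\,g(x)|>\beta_l\text{ for some coordinate vector }e\}.$$

Lemma 2, with $l'=\lfloor\gamma l\rfloor$, gives

$$(2r_l+1)^d\,|B_l|\le Cl^{-2}, \tag{12}$$

with $C$ independent of $l_0$. In case 1, the left-hand side decays exponentially. In case 2, write $r,a,v$ for $r_l,a_{r_l},v_{r_l}$. The left-hand side is at most $Cr^{d+1}a^2v^22^{-l/(12v)}$, and $2^{-l/(24v)}$ is bounded by both $(2rav)^{-d-4}$ and $Cv^2/l^2$.

*Choosing a Grid:* Let $\omega$ be uniform on $[0,1]^d$. The cells of level $l$ are the half-open cubes of the grid $\omega+2^{-l}\mathbb Z^d$, and we consider only cells that meet $Q$. For $y\in Q$, let $y_l$ be the lower corner of its cell of level $l$. Call this cell *good* if

$$G=y_{l-1}+2^{-l}\{0,\dots,2r_l\}^d$$

misses $B_l$. For large $l_0$ and $l>l_0$, we have $G\subset Q'$. The *core* of a cell consists of its points at distance at least $l^{-2}2^{-l}$ from its boundary.

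The vector $y-y_l$ is uniform on $[0,2^{-l})^d$, whatever $y$ is. By (12), the expected measure of the set of $y\in Q$ whose level-$l$ cell is not good is $O(l^{-2})$. The same holds for the set of $y$ outside the core. By continuity of translation in $L_1$, we also have $\boldsymbol E\int_Q|g(y_l)-g(y)|\,dy\to0$.

For large $l_0$ we can therefore fix $\omega$ and a set $Q_0\subset Q$ with $|Q\setminus Q_0|<\epsilon$, such that every $y\in Q_0$ has three properties:

- its cells of level $l>l_0$ are good;
- it lies in the cores of its cells of level $l\ge l_0$;
- $g(y_l)\to g(y)$ along a subsequence.

*Local Interpolation:* On the cell with corner $y_l$, let $\Pi_l$ be the polynomial of degree less than $r_{l+1}$ in each variable that interpolates $g$ on $y_l+2^{-l}\{0,\dots,r_{l+1}-1\}^d$. We claim that on a good cell

$$|\Pi_l-\Pi_{l-1}|\le C^{r_l}\beta_l, \tag{13}$$

with $C$ depending only on $d$.

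Write $r=r_l$. We need two elementary facts. First, interpolation at $0,\dots,n-1$, evaluated on $[0,2n]$, has supremum norm at most $(4n)^{n-1}/(n-1)!\le11^n$, by Lagrange's formula. Second, if a sequence $u_0,\dots,u_{2r}$ starts with $r$ zeros and its $r$th differences are bounded by $\beta$, then $|u_j|\le\binom jr\beta\le4^r\beta$.

For functions on $G$, let $I_i$ denote interpolation at the first $r$ nodes in the $i$th variable, and put $R=I_1\cdots I_dg$. The two facts and the identity

$$g-R=\sum_{i=1}^dI_1\cdots I_{i-1}(g-I_ig)$$

give $|g-R|\le C^r\beta_l$ on $G$. The interpolation operators defining $\Pi_{l-1}$ and $\Pi_l$ use only nodes of $G$, reproduce $R$, and have norm at most $11^{2rd}$ on the cell. This proves (13).

*Patching:* For each cell of level $l$, choose a smooth function $\chi$, with values in $[0,1]$ and compact support in the interior of the cell, that equals one on the core and satisfies $\|\chi\|_j\le(Cj^2l^22^l)^j$ for $j\ge1$. Such a function is obtained by convolving the indicator of a slightly smaller cube with a rescaled bump of Gevrey order two. Define

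$$F=\sum_{\text{cells of level }l_0}\chi\,\Pi_{l_0}+\sum_{l>l_0}\ \sum_{\text{good cells of level }l}\chi\,(\Pi_l-\Pi_{l-1}).$$

The first sum has $\|\cdot\|_j$ norm at most $(Cj^2)^j$, with $C$ depending on $l_0$. Terms of the same level have disjoint supports. By (13), Markov's inequality, and the Leibniz rule, level $l>l_0$ contributes at most

$$(Cj^2l^2r_l^22^l)^j\,C^{r_l}\beta_l \tag{14}$$

to $\|F\|_j$.

In case 1, with $j=r-1$, (14) is $O(l^{2j}2^{-l/2})$. Hence $F\in C^{r-1}$.

In case 2, for large $l_0$, (14) is at most $(Cj^2)^j2^{l(2j-r_l/4)}$. By construction, $r_l\ge12j$ whenever

$$l\ge L_j:=l_0+C_0T(12j)+\log(12j)+2.$$

The sum over $l$ is therefore at most $3(Cj^2)^j4^{jL_j}$. Since $T(12j)\ge\log(24j)$, we obtain $\log\|F\|_j\le CjT(12j)$.

Finally, let $y\in Q_0$. The series for $F$ telescopes at $y$, so $F(y)=\lim_l\Pi_l(y)$. By (13) and Markov's inequality, the gradient of $\Pi_l$ on the level-$l$ cell of $y$ is bounded independently of $l$. Since $\Pi_l(y_l)=g(y_l)$, it follows that $\Pi_l(y)-g(y_l)\to0$. Passing to the subsequence gives $F(y)=g(y)$. $\square$
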